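# Simple Rematerialization via Elimination Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Recomputing a value instead of storing it trades time for memory. Kumar, Purohit, Svitkina, Vee, and Wang showed that computation graphs of bounded treewidth have schedules with polynomial length and logarithmic memory. We give a short proof of their theorem, with slightly better bounds, using a two-line traversal of one fixed tree. We also give a short proof of their theorem for bounded pathwidth, and improve the dependence of its memory bound on the width from exponential to quadratic.

## 1 Introduction

The intermediate values of a large computation, such as a training step of a deep network, often do not fit in memory together. One remedy is to discard some of them and *rematerialize* them later. How well this works depends on the structure of the graph of data dependencies.

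The main theorem of Kumar et al. [8, Theorem 5] says that small treewidth suffices. Informally, an $n$-node graph of treewidth $k$, with unit sizes and bounded in-degree, can be evaluated in memory $O(k\log n)$ with a slowdown of $O(kn^{\log(k+2)})$. Their algorithm first compresses the tree decomposition. It then recurses on subproblems, each consisting of a subgraph, a restricted decomposition, and a set of targets. Validity is proved by induction over these subproblems, and memory is bounded by a charging argument.

We prove the theorem without scheduling subproblems. Number the nodes topologically and arrange them, once, in an elimination tree. To visit a node, visit its smaller descendants in preorder and then compute it. The call stacks of this procedure are exactly the decreasing sequences that run down the tree from its root. Inspecting one stack gives validity and the memory bound, and counting the stacks gives the length.

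Kumar et al. also obtain nearly linear schedules for bounded pathwidth [8, Theorems 7 and 22]. That proof adds a Hamiltonian path to the graph and develops a calculus of interleaved schedules. We replace both steps by sorting the nodes according to an explicit key. The two proofs below are independent of each other and use no outside results.

## 2 Preliminaries

### 2.1 Computation Graphs and Schedules

We use the model of [8]. A *computation graph* is a directed acyclic graph $G=(V,E)$ with a *final node* $f$ that is reachable from every node. Let $n=|V|$. We identify the nodes with distinct positive integers in topological order. Thus $u<v$ for every edge $(u,v)$, and $f$ is the largest node.

A node $v$ has inputs $\mathrm{in}(v)=\{u:(u,v)\in E\}$, a size $s(v)\ge0$, and a cost $L(v)\ge0$. Writing $s(U)=\sum_{u\in U}s(u)$, put
$$M_{\max}=\max_v s(v),\qquad M_{\mathrm{in}}=\max_v s(\mathrm{in}(v)),\qquad T_{\mathrm{onepass}}=\sum_v L(v).$$

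A *schedule* is a sequence $\sigma=\langle u_1,\dots,u_t\rangle$ of nodes that contains $f$ and in which every entry is preceded by all its inputs. Its *length* is $L(\sigma)=\sum_iL(u_i)$. Its *peak memory* is $M(\sigma)=\max_i s(U_i)$. Here $U_i$ consists of $u_i$, its inputs, and every input of a later entry $u_j$ that is not computed strictly between steps $i$ and $j$.

To bound memory, we will say how long each computed value is *held*. If every step finds its inputs held, then $U_i$ contains only $u_i$ and values held at step $i$. All logarithms have base 2.

### 2.2 Tree and Path Decompositions

Connectivity always ignores edge directions. A *tree decomposition* $(\mathcal X,T)$ is a tree $T$ on a family $\mathcal X$ of subsets of $V$, called *bags*. The two ends of each edge must share a bag, and the bags containing any given node must form a nonempty subtree. The *width* is the largest bag size minus one. If $T$ is a path, we have a *path decomposition*. Treewidth and pathwidth are the respective minimum widths.

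The definition implies that the bags meeting a connected set $Q\subseteq V$ form a subtree. We root $T$ arbitrarily and write $\mathrm{top}(Q)$ for the highest bag of this subtree.

## 3 Efficient Rematerialization via Elimination Trees

Fix a tree decomposition of width at most $k$. We assume $n\ge2$, so that $k\ge1$, and put $h=\lfloor\log n\rfloor+1$. We begin with a standard separator fact.

**Lemma 1** (Balanced Bag). *Every connected set $P\subseteq V$ meets a bag $B$ such that each component of $G[P\setminus B]$ has at most $|P|/2$ nodes.*

*Proof.* Call $Q\subseteq P$ *large* if it is connected and $|Q|>|P|/2$. Choose a large $Q$ for which $B=\mathrm{top}(Q)$ is deepest. Any large $Q'$ shares a node with $Q$. The path in $T$ from a bag containing that node up to $\mathrm{top}(Q')$ passes through $B$, because $\mathrm{top}(Q')$ is no deeper than $B$. So $B$ meets every large set, including $P$. $\square$

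An *elimination tree* is a tree $F$ on $V$, rooted at $f$, such that every edge of $G$ joins a node to one of its ancestors in $F$. From now on, ancestors and descendants are proper and refer to $F$. A *run* is a downward path of at most $k+1$ nodes along which the numbers increase.

**Lemma 2.** *There is an elimination tree in which every path from the root, with $f$ omitted, splits into at most $h$ runs.*

*Proof.* To build a tree on a connected set $P$, take $B$ from Lemma 1 and arrange $B\cap P$ as a run. Beneath its last node, attach the trees built in the same way on the components of $G[P\setminus B]$. Do this for each component of $G-f$, and attach the results beneath $f$. No edge joins different components, so this is an elimination tree. The size of $P$ at least halves from each run to the next. $\square$

The schedule is the output of $\mathtt{Visit}(f)$.

---

**Algorithm 1:** Rematerialization via an Elimination Tree.

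> **Function** $\mathtt{Visit}(v)$:
>
> 1. **for** each descendant $u$ of $v$ with $u<v$, in preorder of $F$, **do** $\mathtt{Visit}(u)$;
> 2. output $v$.

---

A *descent* is a sequence $f=v_0>v_1>\dots>v_r$ in which each node is a descendant of the one before. Each call has a descent as its call stack, and each descent is the stack of exactly one call. Hence the steps of the output correspond one-to-one to the descents, with $v_0,\dots,v_r$ giving a step that computes $v_r$. In particular, every node is computed.

**Lemma 3.** *For any elimination tree, Algorithm 1 outputs a schedule. At the step with stack $v_0,\dots,v_r$, memory is needed only for $v_r$, its ancestors, and the inputs of $v_0,\dots,v_r$.*

*Proof.* When a call $\mathtt{Visit}(u)$ returns to its caller $\mathtt{Visit}(v)$, let the caller hold the value $u$

1. during its calls on descendants of $u$, which come next in preorder, and
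2. until it has computed $v$, if $u\in\mathrm{in}(v)$.

Consider the step with stack $v_0,\dots,v_r$. A value held under rule 1 is an ancestor of some $v_i$, and hence of $v_r$. A value held under rule 2 is an input of some $v_i$.

It remains to check that every $w\in\mathrm{in}(v_r)$ is held. Note that $w<v_r\le v_i$ for all $i$. If $w$ is a descendant of $v_r$, then $\mathtt{Visit}(v_r)$ has called it and holds it under rule 2. Otherwise $w$ is an ancestor of $v_r$, so in $F$ it lies strictly between some $v_i$ and $v_{i+1}$. Then $\mathtt{Visit}(v_i)$ called $w$ before $v_{i+1}$ and holds it under rule 1. $\square$

**Theorem 4.** *Given a computation graph $G$ and a tree decomposition $(\mathcal X,T)$ of width at most $k$, one can compute in time $O(k|\mathcal X|+n^{1+\log(k+2)})$ a schedule $\sigma$ that contains every node and satisfies*
$$L(\sigma)\le T_{\mathrm{onepass}}\cdot n^{\log(k+2)},\qquad M(\sigma)\le\big(M_{\mathrm{in}}+(k+1)M_{\max}\big)(\log n+2).$$

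*Proof.* Run Algorithm 1 on the tree of Lemma 2. Runs increase and descents decrease, so **a descent uses at most one node of each run**.

*Length.* A descent ending at $v\neq f$ uses $v$ from the last run on the path to $v$. From each earlier run it uses one node or none. So $v$ is computed at most $(k+2)^{h-1}\le n^{\log(k+2)}$ times. The node $f$ is computed once.

*Memory.* A descent has at most $h+1$ nodes, and a path from the root has at most $(k+1)h+1$. Lemma 3 gives the bound.

*Running time.* Brute force suffices. One pass over $T$ finds the bags $\mathrm{top}(\{v\})$ and their depths in time $O(k|\mathcal X|)$. Every edge lies in the top bag of one of its ends, so $|E|\le kn$.

The bag $\mathrm{top}(Q)$ is the highest of the top bags of the nodes of $Q$. We can therefore find the set $Q$ of Lemma 1 by inserting the nodes of $P$, deepest top bag first, until a large component appears. Recomputing the components costs $O(kn)$ per insertion. Each node lies in at most $h$ sets $P$, so building $F$ takes time $O(kn^2\log n)$. This is within the claimed bound, since $n^{\log(k+2)}\ge\frac{k+2}{3}\,n^{\log3}$.

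Finally, we list the smaller descendants of every node in total time $O(n^2)$. Algorithm 1 then takes constant time for each of its at most $n^{1+\log(k+2)}$ steps. $\square$

Theorem 5 of [8] asserts length $O(T_{\mathrm{onepass}}\,kn^{\log(k+2)})$, memory $O((M_{\mathrm{in}}+kM_{\max})\log n)$, and running time
$$O\big(|\mathcal X|(k+\alpha(|\mathcal X|))+kn\log n+kn^{1+\log(k+2)}\big),$$
for a schedule containing a prescribed set of nodes. Here $\alpha$ is the inverse Ackermann function. Theorem 4 gives all of these guarantees. It also removes the $\alpha$ term and saves a factor of $k$ in the length.

## 4 Stronger Guarantees via Reordering

The loop of Algorithm 1 goes through the nodes in a non-topological order and recomputes whatever is missing. This can be done with any order, and a path decomposition suggests a particularly good one.

Given a list $x_1,\dots,x_n$ of the nodes, let $R_i=\{x_i,\dots,x_n\}$. The *cone* $C_i$ is the set of nodes with a directed path to $x_i$ inside $R_i$, including $x_i$ itself. Thus $G[C_i]$ is a computation graph with final node $x_i$. The *frontier* $W_i$ is the set of nodes outside $R_i$ with an edge into $R_i$.

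**Lemma 5.** *For each $i$, let $\sigma_i$ be a schedule for $G[C_i]$ that ends with $x_i$. Then the concatenation $\sigma_1\cdots\sigma_n$ is a schedule for $G$ with peak memory at most $\max_i\big(s(W_i)+M(\sigma_i)\big)$.*

*Proof.* During $\sigma_i$, hold $W_i$ in addition to what $\sigma_i$ needs. This is possible because $W_1=\emptyset$ and $W_{i+1}\subseteq W_i\cup\{x_i\}$. It suffices because every input of a node of $C_i$ lies in $C_i\cup W_i$. $\square$

Now let $X_1,\dots,X_b$ be a path decomposition whose bags have at most $p$ nodes, where $p\ge2$. Empty bags are allowed. Put $d=\lfloor\log b\rfloor+1$.

**Lemma 6.** *The nodes can be listed, with $f$ last, so that*

- *(a) each cone has at most $p-1$ nodes in each bag;*
- *(b) each node lies in at most $pd$ cones;*
- *(c) each frontier satisfies $s(W_i)\le M_{\mathrm{in}}+2pd\,M_{\max}$.*

*Proof.* We define the list and then check the three properties.

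*Ranges.* Call the integer interval $[1,b]$ a *range*. Recursively, the nonempty parts of a range strictly to the left and right of its midpoint (rounded down) are ranges. Any two ranges are nested or disjoint, and each index lies in at most $d$ of them.

Let $D(v)$ be the smallest range containing the interval $\{j:v\in X_j\}$. By minimality, $v$ belongs to the bag at the midpoint of $D(v)$. So each range equals $D(v)$ for at most $p$ nodes, and
$$\text{each index lies in }D(v)\text{ for at most }pd\text{ nodes }v.\tag{1}$$

*Keys.* Let $\ell(j)=\max X_j$, with $\max\emptyset=0$, and fix $c$ with $f\in X_c$. For $1\le t\le f$, the nodes numbered at least $t$ form a connected set, since each has an increasing path to $f$. Hence $\{j:\ell(j)\ge t\}$ is an interval containing $c$. It follows that $\ell$ is nondecreasing on $[1,c]$ and nonincreasing on $[c,b]$. To make this strict, put
$$\lambda(j)=\ell(j)-\frac{1+|j-c|}{b+1}.$$
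Then $\lambda$ strictly increases on $[1,c]$, strictly decreases on $[c,b]$, and satisfies $\ell(j)-1<\lambda(j)<\ell(j)$.

List the nodes by increasing *key*
$$\kappa(v)=\max\Big\{v,\ \min_{j\in D(v)}\lambda(j)\Big\},$$
putting the smaller node first in case of a tie. If $v\in X_j$, then $j\in D(v)$, and so
$$\kappa(v)=v\ \text{ if }v=\ell(j),\qquad\kappa(v)\le\lambda(j)<\ell(j)\ \text{ otherwise.}\tag{2}$$
In particular, $f$ is last. A node $w\in C_i\setminus\{x_i\}$ is smaller than $x_i$ but is listed later, so
$$\kappa(w)>\kappa(x_i)\ge x_i>w.\tag{3}$$

*(a)* Let $X_j$ be nonempty. If $\ell(j)\notin C_i$, we are done. Otherwise (2) and (3) force $\ell(j)=x_i$. By (2), the other nodes of $X_j$ are then listed before $x_i$, so $|C_i\cap X_j|=1\le p-1$.

*(b)* No $w\in C_i\setminus\{x_i\}$ has $D(w)\supseteq D(x_i)$. Together with $w<x_i$, that would give $\kappa(w)\le\kappa(x_i)$, contradicting (3). So if $D(w)$ meets $D(x_i)$, it is contained in $D(x_i)$. Adjacent nodes have intersecting ranges. Following paths backward from $x_i$ therefore shows that $D(w)\subseteq D(x_i)$ for all $w\in C_i$. For a fixed $w$, statement (1) leaves at most $pd$ choices of $x_i$.

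*(c)* Let $t=\kappa(x_i)$ and $w\in W_i$. Choose an edge $(w,z)$ with $z\in R_i$, and a bag $X_j$ containing both ends. Then $\kappa(w)\le t\le\kappa(z)$.

If $\lambda(j)<t$, then (2) gives $z=\ell(j)=\kappa(z)$. Hence $z-1<\lambda(j)<t\le z$. All such $w$ are thus inputs of the single node $\lceil t\rceil$, and their total size is at most $M_{\mathrm{in}}$.

Otherwise $D(w)$ meets the interval $I=\{j':\lambda(j')\ge t\}$. Since $\kappa(w)\le t$, the interval $D(w)$ also contains an index where $\lambda\le t$. But $\lambda>t$ strictly between the endpoints of $I$, so $D(w)$ contains an endpoint of $I$. By (1), there are at most $2pd$ such $w$. $\square$

**Theorem 7.** *Given a computation graph and a path decomposition with $b$ bags of size at most $p$, where $p\ge2$, one can construct a schedule $\sigma$ that computes each node at most $p!\,d^{\,p-2}$ times and satisfies*
$$M(\sigma)\le p\,(M_{\mathrm{in}}+2pd\,M_{\max}),\qquad\text{where }d=\lfloor\log b\rfloor+1.$$

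*Proof.* We construct a schedule ending with the final node, by induction on $p$. Take the list of Lemma 6. By (a), the sets $X_j\cap C_i$ form a path decomposition of $G[C_i]$ with bags of size at most $p-1$.

If $p=2$, the cones have no edges and so are single nodes. Lemma 5 then computes each node once, and (c) bounds the memory by $M_{\mathrm{in}}+(4d+1)M_{\max}$.

If $p>2$, schedule the cones inductively and apply Lemma 5. By (b), the bound on the number of computations of a node is multiplied by at most $pd$. By (c), the memory bound grows by at most $M_{\mathrm{in}}+2pd\,M_{\max}$. $\square$

The recursion has depth less than $p$ and one leaf per step of the schedule. The construction therefore takes time polynomial in the sizes of its input and output.

To compare with [8], take unit costs and let $G$ have pathwidth $q=p-1$. After repeatedly deleting a bag that is contained in a neighboring bag, every bag introduces a new node, so $b\le n$. Theorem 7 then gives the last row of the following table, where $\mu=M_{\mathrm{in}}+M_{\max}$.

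| | Length | Peak memory |
|---|---|---|
| [8, Theorem 7] | $2^{O(q\log q)}\,n\log^{2q+1}n$ | $O(\mu\,4^q\log^{2q+1}n)$ |
| The same, given a directed Hamiltonian path | $2^{O(q\log q)}\,n\log^{q-1}n$ | $O(\mu\,2^q\log^{q-1}n)$ |
| Theorem 7 above | $2^{O(q\log q)}\,n\log^{q-1}n$ | $O(qM_{\mathrm{in}}+q^2M_{\max}\log n)$ |

The last row implies the first, and for $q\ge2$ it implies the second. If $q=1$ and $G$ has a Hamiltonian path, then $G$ is that path and memory $\mu$ suffices.

Theorem 22 of [8] states the Hamiltonian case in terms of $b$, with length $O(2^p(p!)^2\,b\log^{p-2}b)$ and memory $O(\mu\,2^pp\log^{p-2}b)$. These bounds follow in the same way, using $n\le pb$ and $d\le2\log b$ for $b\ge2$.

## 5 Related Work

The closest work is that of Kumar et al. [8], whose model and theorems we follow. The strategy of computing a separator in topological order while recomputing the rest goes back to the pebbling bound of Lipton and Tarjan [9].

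Bilardi and De Stefani [1, Lemma 7] isolate one step of this strategy for unit sizes. From a pebbling of $G-W$, they build a pebbling of $G$ out of $|W|+1$ edited copies, skipping some moves and postponing some deletions. They do not apply this to treewidth, but iterating a weighted version over balanced separators is another route to the length and memory bounds of [8, Theorem 5]. Our schedule in Section 3 is a close relative of these recursive schedules. The simplification lies in its description by descents, which needs no schedules for subgraphs, no editing of schedules, and no recurrences.

Lemma 1 is due to Robertson and Seymour [10], and its proof is the familiar argument that some bag meets every member of a bramble [11]. Lemma 2 is nested dissection [5], as used by Bodlaender et al. [2] to bound the height of elimination trees, with each separator sorted topologically.

Section 4 takes three ideas from [8]: bisecting the path, the single peak of the function $\ell$, and lowering the width by removing the last node of each bag. They establish the single peak using a Hamiltonian path, whereas reachability of $f$ is enough. The key $\kappa$ replaces their interleaving of schedules. Checkpointing by recursive subdivision was developed for chains by Griewank [6] and applied to deep networks by Chen et al. [3]. Frontiers are a directed form of vertex separation [7], and they appear for topological orders in [1].

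Fomin et al. [4] study a different problem on graphs of bounded treewidth: exactly minimizing work under a memory budget and caps on recomputation.

## 6 Conclusions

Both guarantees of [8] come from choosing a good order on the nodes: the preorder of an elimination tree for treewidth, and the order of the keys $\kappa$ for pathwidth. Lemma 3 holds for every elimination tree, so the number and length of descents are natural quantities to minimize for a particular network. For pathwidth, the memory bound is now polynomial in the width, but the length bound is still exponential in it. We do not know how far that dependence can be reduced.
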